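\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dist}{dist}

\title{A short convergence proof for the splitting proximal point method in nonconvex Nash-Cournot models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quoc and Muu proposed a splitting proximal point algorithm for Nash-Cournot models with nonconvex costs. We give a short, self-contained proof of their convergence theorem. Each iteration turns out to be a projected gradient step, and the two main estimates are both read off from the inequality that characterizes a projection. One bound in the original theorem is false as printed. We prove it with three corrections and show by examples that none of them can be omitted. All the other assertions are proved as stated.
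\end{abstract}

\section{Introduction}\label{sec:intro}
Nash-Cournot models describe markets in which several firms choose their outputs and the price responds to the total supply. With an affine price and convex costs, an equilibrium can be found by convex programming. Economies of scale destroy this convexity, and a local method can then only be expected to find a stationary point.

Quoc and Muu \cite{QM} designed such a method. It keeps a convex quadratic part of the problem, linearizes the rest, and adds a proximal term. Their main result \cite[Theorem 5.1]{QM} bounds the smallest step, gives an $O(1/\sqrt{k})$ estimate of stationarity, and describes the limit points. Its proof rests on two lemmas about a gradient mapping, on the monotonicity of that mapping in the proximal parameter, and on Ostrowski's results about limit points \cite[Chapter 28]{Ostrowski}.

Splitting methods of this kind have a well developed theory. Nesterov \cite{Nesterov} obtained estimates of the same type for composite minimization. The textbook proof of Beck \cite[Chapter 10]{Beck} uses the monotonicity and Lipschitz continuity of the gradient mapping. Attouch, Bolte and Svaiter \cite{ABS} isolated two conditions, sufficient decrease and relative error. Arguments based on them, such as \cite{BST,KM}, pass to the limit in a subdifferential inclusion. The shortest related argument we know is due to Mairal \cite[Proposition 2.1]{Mairal}. It derives asymptotic stationarity from the error function of a surrogate and a growth lemma for strongly convex functions. It can be made quantitative, but the line search and the limit set must be treated in addition.

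This paper starts from the observation that the Nash-Cournot model needs no theory of splitting. The quadratic part kept by the algorithm is $\beta\norm{x}^2$, which merges with the proximal term. What remains is the gradient projection method of Goldstein \cite{Goldstein} and Levitin and Polyak \cite{LP}. The proof then uses one projection inequality, one integration and one telescoping sum. It needs no gradient mapping, subdifferential, surrogate error function or growth lemma, and it relies on no cited result.

The simplification lies in this reduction, and we claim no new principle of convergence. Summing decreases is classical, the use of the projection inequality at the new iterate appears in Calamai and Mor\'e \cite{CM}, and the argument for connectedness goes back to Ostrowski. The saving is considerable compared with \cite{QM} and \cite{Beck}, and modest compared with a proof assembled from \cite{Mairal} and \cite{Ostrowski}.

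Section \ref{sec:model} recalls the model. Section \ref{sec:proj} analyzes a single step, and Section \ref{sec:conv} proves the theorem. Section \ref{sec:ex} is not part of the proof: it shows why estimate (5.5) of \cite{QM} has to be corrected. Numbers quoted from \cite{QM} refer to the arXiv version.

\section{Mixed variational inequality and stationary points}\label{sec:model}
We keep the notation of \cite{QM}. There are $n$ firms, and the price at total output $\sigma$ is $\alpha_0-\beta\sigma$ with $\beta>0$. The strategy set $C\subseteq\R^n$ is nonempty, closed and convex. Let $B:=2\beta I$, and let $\tilde B$ be the matrix with zeros on the diagonal and $\beta$ elsewhere. The vector $\tilde\alpha$ has entries $\alpha_0-\mu_i$, where $\mu_i$ is the linear cost coefficient of firm $i$. The problem is to find $x\in C$ with
\begin{equation*}
(\tilde Bx-\tilde\alpha)^T(y-x)+\varphi(y)-\varphi(x)\geq 0\quad\text{for all } y\in C,
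\end{equation*}
where $\varphi(x):=\frac12x^TBx-h(x)$. The cost function $h$ is differentiable and satisfies
\begin{equation}\label{eq:hlip}
\norm{\nabla h(y)-\nabla h(x)}\leq L_h\norm{y-x},\quad x,y\in C.
\end{equation}
In the market model $C$ is a box and $h$ is separable, but we use neither fact.

The potential of the problem is
\begin{equation*}
\gamma(x):=\tfrac12x^T(B+\tilde B)x-\tilde\alpha^Tx-h(x).
\end{equation*}
Put $L_\gamma:=L_h+\norm{\tilde B}$. The step rules of \cite{QM} presuppose $L_\gamma>0$. Since $\nabla\gamma(x)=2\beta x+\tilde Bx-\tilde\alpha-\nabla h(x)$, condition \eqref{eq:hlip} gives
\begin{equation}\label{eq:lip}
\norm{\nabla\gamma(y)-\nabla\gamma(x)-2\beta(y-x)}\leq L_\gamma\norm{y-x},\quad x,y\in C.
\end{equation}
Write $\mathcal F_C(x):=\{t(y-x)\mid y\in C,\ t\geq0\}$ for the cone of feasible directions, and $D\phi(x;d):=\nabla\gamma(x)^Td$.

\begin{definition}[{\cite[(3.11), (3.16)]{QM}}]
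A point $x\in C$ is \emph{stationary} if $D\phi(x;d)\geq0$ for all $d\in\mathcal F_C(x)$. It is \emph{$\varepsilon$-stationary} if $D\phi(x;d)\geq-\varepsilon$ for all unit vectors $d\in\mathcal F_C(x)$.
\end{definition}

\section{Projection mapping and its properties}\label{sec:proj}
Given $x\in C$ and $c>0$, the splitting step $s_c(x)$ is the minimizer over $y\in C$ of
\begin{equation*}
m_c(x;y):=\tfrac12y^TBy+[\tilde Bx-\tilde\alpha-\nabla h(x)]^T(y-x)-h(x)+\tfrac1{2c}\norm{y-x}^2.
\end{equation*}
Put $\rho:=2\beta+1/c$. Expanding $\frac12y^TBy=\beta\norm{y}^2$ about $x$ yields
\begin{equation}\label{eq:model}
m_c(x;y)+\tfrac12x^T\tilde Bx-\tilde\alpha^Tx=\gamma(x)+\nabla\gamma(x)^T(y-x)+\tfrac\rho2\norm{y-x}^2.
\end{equation}
Hence $s:=s_c(x)$ is the projection of $x-\nabla\gamma(x)/\rho$ onto $C$. The line-search test \cite[(5.2)]{QM} asks that $\gamma(s)$ be at most the left side of \eqref{eq:model} at $y=s$. With $\Delta:=s-x$, it reads
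\begin{equation}\label{eq:test}
\gamma(s)\leq\gamma(x)+\nabla\gamma(x)^T\Delta+\tfrac\rho2\norm{\Delta}^2.
\end{equation}

\begin{lemma}\label{le:step}
For every $x\in C$ and $c>0$:
\begin{itemize}
\item[a)] if $c\leq1/L_\gamma$, then \eqref{eq:test} holds;
\item[b)] if \eqref{eq:test} holds, then $\gamma(s)\leq\gamma(x)-\frac\rho2\norm{\Delta}^2$;
\item[c)] $D\phi(s;d)\geq-(L_\gamma+1/c)\norm{\Delta}\norm{d}$ for all $d\in\mathcal F_C(s)$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:lip}, $[\nabla\gamma(x+t\Delta)-\nabla\gamma(x)]^T\Delta\leq t(2\beta+L_\gamma)\norm{\Delta}^2$ for $t\in[0,1]$. Integration over $t$ gives a).

The gradient of \eqref{eq:model} at its minimizer $s$ is $v:=\nabla\gamma(x)+\rho\Delta$, so
\begin{equation}\label{eq:proj}
v^Td\geq0\quad\text{for all } d\in\mathcal F_C(s).
\end{equation}
For $d=-\Delta$ this says $\nabla\gamma(x)^T\Delta\leq-\rho\norm{\Delta}^2$, which turns \eqref{eq:test} into b). By \eqref{eq:lip}, $\norm{\nabla\gamma(s)-v}\leq(L_\gamma+1/c)\norm{\Delta}$, which turns \eqref{eq:proj} into c).
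\end{proof}

\section{The splitting algorithm and its convergence}\label{sec:conv}
\begin{algorithm}[Quoc and Muu]\label{alg}
Start from $x^0\in C$. For $k=0,1,\dots$, set $x^{k+1}:=s_{c_k}(x^k)$, where $c_k$ is given by one of two rules.
\begin{itemize}
\item[]\textit{Constant rule}: $c_k:=1/L_\gamma$.
\item[]\textit{Line search}: Fix $0<\underline c\leq\bar c$ with $\bar c\geq1/L_\gamma$, and $\tau_c\in(0,1)$. At iteration $k$, take any $c\in[\underline c,\bar c]$ and multiply it by $\tau_c$ as long as \eqref{eq:test} fails at $x=x^k$. The final value is $c_k$.
\end{itemize}
\end{algorithm}

As in the analysis of \cite{QM}, the step is the mapping $s_c$ of \cite[(4.3)]{QM}, an accepted parameter is used at the point where it was tested, and the stopping test is disregarded. Let $c_*:=1/L_\gamma$ for the constant rule and $c_*:=\min\{\underline c,\tau_c/L_\gamma\}$ for the line search. Define
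\begin{equation*}
\Delta x^k:=x^{k+1}-x^k,\qquad \delta_k:=\min_{0\leq i\leq k}\frac{\norm{\Delta x^i}^2}{2c_i},
\end{equation*}
and let $i_k$ be any index attaining this minimum.

\begin{theorem}\label{th:main}
Assume \eqref{eq:hlip}, and let the level set $\mathcal L:=\{x\in C\mid\gamma(x)\leq\gamma(x^0)\}$ be bounded. Put $\Gamma:=\gamma(x^0)-\inf_{\mathcal L}\gamma$. Then Algorithm \ref{alg} is well defined, and for every $k\geq0$ we have $c_k\geq c_*$ and
\begin{equation}\label{eq:rate1}
\delta_k\leq\frac{\Gamma}{k+1}.
\end{equation}
Moreover, every unit vector $d\in\mathcal F_C(x^{i_k+1})$ satisfies
\begin{equation}\label{eq:rate2}
D\phi(x^{i_k+1};d)\geq-\frac{1+c_{i_k}L_\gamma}{\sqrt{c_{i_k}}}\sqrt{\frac{2\Gamma}{k+1}}.
\end{equation}
The sequence $\{x^k\}$ is bounded, and its limit points are stationary and form a connected set. If this set is finite, then $\{x^k\}$ converges to a stationary point.
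\end{theorem}

\begin{proof}
By Lemma \ref{le:step}a), only values $c>1/L_\gamma$ can be rejected. Thus the line search stops, and under either rule $c_k\geq c_*$ and every step satisfies \eqref{eq:test}. By Lemma \ref{le:step}b), the iterates stay in the compact set $\mathcal L$, and
\begin{equation}\label{eq:sum}
\sum_{i=0}^k\Big(\beta+\frac1{2c_i}\Big)\norm{\Delta x^i}^2\leq\gamma(x^0)-\gamma(x^{k+1})\leq\Gamma<\infty.
\end{equation}
This gives \eqref{eq:rate1} and $\Delta x^k\to0$. Since $\norm{\Delta x^{i_k}}=\sqrt{2c_{i_k}\delta_k}$, Lemma \ref{le:step}c) gives \eqref{eq:rate2}. For each $y\in C$ it also gives
\begin{equation*}
\nabla\gamma(x^{k+1})^T(y-x^{k+1})\geq-(L_\gamma+1/c_*)\norm{\Delta x^k}\norm{y-x^{k+1}}.
\end{equation*}
The right side tends to $0$ and $\nabla\gamma$ is continuous, so every limit point is stationary.

The set $\Omega$ of limit points is nonempty and compact. Also $\dist(x^k,\Omega)\to0$, because every subsequence has a limit point. Suppose that $\Omega$ splits into two nonempty compact parts at distance $3\eta>0$. For all large $k$, the point $x^k$ is within $\eta$ of one part and $\norm{\Delta x^k}<\eta$, so $x^{k+1}$ cannot be within $\eta$ of the other. The sequence therefore stays within $\eta$ of one part, and the other contains no limit point, a contradiction. Hence $\Omega$ is connected. If it is finite, it is a single point, and $\dist(x^k,\Omega)\to0$ means that $\{x^k\}$ converges to it.
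\end{proof}

\begin{remark}\label{re:printed}
Theorem \ref{th:main} has the hypotheses of \cite[Theorem 5.1]{QM} and all its conclusions, except that \eqref{eq:rate2} is printed there as
\begin{equation}\label{eq:printed}
D\phi(x^{i_k};d)\geq-(1+\underline cL_\gamma)\sqrt{\frac{2\Gamma}{k+1}},\qquad d\in\mathcal F_C(x^{i_k}),\ \norm{d}=1.
\end{equation}
This inequality is false. The derivation indicated in \cite{QM}, which combines (4.10) and (5.4) of that paper, leads exactly to \eqref{eq:rate2}. If $\underline c\leq c_{i_k}\leq1/L_\gamma$, then $c_{i_k}$ may be replaced by $\underline c$ in \eqref{eq:rate2}, because $(1+cL_\gamma)/\sqrt c$ decreases on $(0,1/L_\gamma]$.
\end{remark}

\begin{remark}
By \eqref{eq:rate2}, the point $x^{i_k+1}$ is $\varepsilon$-stationary once $k+1\geq8L_\gamma\Gamma/\varepsilon^2$ for the constant rule, and once $k+1\geq2(1+\bar cL_\gamma)^2\Gamma/(c_*\varepsilon^2)$ for the line search. Thus the rate $O(1/\sqrt k)$ claimed in \cite{QM} holds. There is also a bound free of $\bar c$. If $\Delta x^j$ is the shortest of the first $k+1$ steps, then \eqref{eq:sum} and Lemma \ref{le:step}c) show that $x^{j+1}$ is $\varepsilon$-stationary with $\varepsilon=(L_\gamma+1/c_*)\sqrt{\Gamma/(\beta(k+1))}$.
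\end{remark}

\section{Test examples}\label{sec:ex}
Estimate \eqref{eq:rate2} differs from \eqref{eq:printed} in three ways. It has the factor $1/\sqrt{c_{i_k}}$, it is taken at $x^{i_k+1}$, and it involves $c_{i_k}$ in place of $\underline c$. Each example shows that one change is necessary even when the other two are made.

\medskip
\noindent\textit{Example 1} (the factor). Let $n=2$, $C=[0,2]^2$, $\tilde\alpha=(4\beta,4\beta)^T$, $h(x)=-\frac\beta2\norm{x}^2$ and $x^0=(2,0)^T$. Then $L_\gamma=2\beta$. With $\underline c=\bar c=1/L_\gamma$, both rules give $c_k=1/(2\beta)$ and $\rho=4\beta$. The potential is a convex quadratic with minimizer $x^*=(1,1)^T$, and $\nabla\gamma(x^*+te)=2\beta te$ for $e:=(1,-1)^T$. Hence $x^i=x^*+2^{-i}e$ and $\Gamma=2\beta$. The unit direction $d=-e/\sqrt2$ is feasible at every iterate, and
\begin{equation*}
D\phi(x^i;d)=-2^{3/2-i}\beta.
\end{equation*}
The right side of \eqref{eq:printed} is $-4\sqrt{\beta/(k+1)}$. For $\beta=9$ and $k=0$ it equals $-12$, whereas $D\phi(x^0;d)=-18\sqrt2$ and $D\phi(x^1;d)=-9\sqrt2$. So the printed bound fails at both $x^{i_0}$ and $x^{i_0+1}$.

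\medskip
\noindent\textit{Example 2} (the index). Take the data of Example 1 with $\beta=1$ and $C=[2-\theta,2]\times[0,\theta]$, where $\theta>0$. Then $i_0=0$, the direction $d$ is still feasible at $x^0$, and $D\phi(x^0;d)=-2\sqrt2$. As $\theta\to0$ we have $\Gamma\to0$, while $c_0$ and $L_\gamma$ stay fixed. Thus \eqref{eq:rate2} fails for small $\theta$ if $x^{i_k+1}$ is replaced by $x^{i_k}$.

\medskip
\noindent\textit{Example 3} (the parameter). Let $n=1$, $0<\beta\leq1$, $C=[0,1+\beta]$, $\tilde\alpha=3\beta$, $h(x)=x^3-x^2$ and $x^0=0$. We may take $L_\gamma=L_h=10$. On $C$,
\begin{equation*}
\gamma(x)=\beta x^2-3\beta x+x^2(1-x)\geq-10\beta,
\end{equation*}
so $\Gamma\leq10\beta$. Choose $\underline c=1/20$, $\tau_c=1/2$ and $\bar c=1/\beta$, so that $c_*=\underline c$. The trial value $c=\bar c$ gives $\rho=3\beta$ and $s_c(0)=1$. It is accepted, since $\gamma(1)=-2\beta\leq-\frac32\beta$. The direction $d=1$ is feasible at $x^1=1$, and $D\phi(x^1;d)=-1-\beta$. Thus \eqref{eq:rate2} fails for $k=0$ and small $\beta$ if $c_{i_k}$ is replaced by $\underline c$.

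\end{document}
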